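# Saturation of Level Repulsion at the Origin for the Continuum QCD Dirac Operator on a 2-Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuum Dirac operator of SU($N$) gauge theory on a two-dimensional torus of fixed size. The gauge fields are distributed according to a Gaussian measure of full support on the Sobolev space $L^2_1$, times a positive continuous weight. For quenched fundamental quarks we prove that the $k$ lowest eigenvalues all lie below $\epsilon$ with probability at least ${\rm const}\cdot\epsilon^{2k\min(k,N)}$, whereas the chiral Gaussian Unitary Ensemble gives $\epsilon^{2k^2}$. More precisely, we obtain one repulsion exponent for each eigenvalue, with or without massless flavors. On sufficiently large compact sets of gauge fields these exponents are exact up to logarithms. They agree with random matrix theory for the first three eigenvalues if $N=2$, and for the first $N$ or $N-1$ eigenvalues if $N\ge3$, depending on the boundary conditions. They disagree for the next eigenvalue. For quenched adjoint quarks with an antiperiodic direction and no 't Hooft flux, the random matrix exponent already fails for the second level. We also give the minimal number of adjoint zero modes in every flux sector.

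## I. Introduction

The smallest eigenvalues of the QCD Dirac operator fluctuate like those of a random matrix with the same global symmetries [1]. This correspondence is expected to hold up to the Thouless energy [2]. In four dimensions the number of eigenvalues below this scale grows with the volume, while in two dimensions the same estimate gives a number of order one.

The two-dimensional theories were classified by Kieburg, Verbaarschot and Zafeiropoulos [3]. They assigned the continuum Dirac operator to class CI for two fundamental colors, to the chiral Gaussian Unitary Ensemble (chGUE) for more colors, and to class DIII for adjoint quarks. On the lattice they found agreement with random matrix theory for the first few eigenvalues. For adjoint quarks they predicted at most one pair of generic zero modes, and listed this prediction among their open problems.

In this paper we ask for how many eigenvalues the continuum classification can hold. We use a prediction that involves neither a condensate nor a fitted scale, namely the power of $\epsilon$ with which the probability of $k$ eigenvalues in $[0,\epsilon]$ vanishes. In the chGUE this power is $2k^2$, because all entries of a complex $k\times k$ matrix have to be small.

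We show that on the torus this counting breaks down at $k\approx N$. Consider a background with flux $k$ in one color subspace and flux $-k$ in its complement, which has $k$ zero modes of each chirality. Almost all deformations of this background are complex gauge transformations, and these preserve zero modes. Only $Nk$ complex parameters can lift the zero modes, and for $k>N$ they cannot fill a $k\times k$ matrix. This gives a lower bound on the probability. Most of our work goes into showing that no other configurations contribute more.

Deviations from random matrix theory were observed numerically in the quenched Schwinger model [4]. Dirac fermions in a white-noise SU($N$) potential have been studied by conformal field theory [5]. Rigorous estimates for the smallest singular value of randomly perturbed Fredholm operators, including matrix Cauchy–Riemann operators, were obtained in Ref. [6]. Mathematically, the closest results are those of Zhu [7] and Budur [8]. They compute the integrability exponents of Brill–Noether loci at line bundles and stable bundles with injective Petri map. In our language, this hypothesis says that the matrix on the zero modes is generic. The saturation found here comes from unstable bundles, where the hypothesis fails, and to our knowledge the resulting exponents have not been determined before.

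We use the description of gauge fields by holomorphic bundles due to Atiyah and Bott [9]. Our induction is an analytic analogue of Langton's semistable reduction [10]. Earlier work on adjoint zero modes is discussed in Section IV.

In Section II we state the main result and reduce the problem to finite matrices. Fundamental quarks are treated in Section III and adjoint quarks in Section IV. Section V contains concluding remarks. The appendices give the details of the reduction and an average over the unitary group.

## II. Continuum Dirac Operator

### A. Gauge field ensembles

Let $N\ge2$. On an $L_1\times L_2$ torus the Dirac operator is

$$
\mathcal D=\begin{pmatrix}0&W_a\\-W_a^\dagger&0\end{pmatrix},\qquad W_a=\bar\partial+a,\qquad \bar\partial=\partial_1+i\partial_2,\qquad a=iA_1-A_2 .
\tag{1}
$$

For SU($N$) the field $a$ is an arbitrary periodic, traceless, complex matrix function. We take it from the space $\mathcal A$ of such functions in $L^2_1$, where $L^2_s$ denotes the Sobolev space with $s$ derivatives.

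The quarks are periodic or antiperiodic in each direction. We encode this by a flat line bundle $\kappa$ whose square is the trivial bundle $\mathcal O$. We put $\delta=1$ if $\kappa^N=\mathcal O$, that is, if $N$ is even or both directions are periodic. Otherwise $\delta=0$.

The operator $W_a$ has index zero. The eigenvalues of $\mathcal D$ are $\pm i\lambda_i$, where $0\le\lambda_1\le\lambda_2\le\dots$ are the singular values of $W_a$. We write $\hat\lambda_i=\min(1,\lambda_i)$ and consider probability measures

$$
d\mathbb P(a)=\rho(a)\prod_i\hat\lambda_i^{2N_{\rm f}}\,d\mu(a).
\tag{2}
$$

Here $\mu$ is any Gaussian measure with full support in $\mathcal A$, and it serves as gauge fixing and ultraviolet regulator. The weight $\rho$ is positive and continuous, for example $\rho\propto e^{-S_{\rm YM}}$. The product is the infrared part of the determinant of $N_{\rm f}\ge0$ massless flavors.

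The notation $x\asymp y$ means that $x/y$ lies between two positive constants. Constants may depend on the torus, on the ensemble and on the number of eigenvalues considered.

### B. Repulsion exponents

The random matrix ensembles of Ref. [3] have the joint density

$$
\prod_{i<l}|\lambda_l^2-\lambda_i^2|^{\beta}\prod_i\lambda_i^{1+2N_{\rm f}}
\tag{3}
$$

times a Gaussian factor. Here $\beta=1$ for CI and $\beta=2$ for the chGUE. For DIII without zero modes $\beta=4$, and each Kramers pair is counted once.

Each difference in (3) is at most $\lambda_l^2$, and it is comparable to $\lambda_l^2$ when successive eigenvalues differ by at least a factor of two. For every matrix size with at least $k$ levels, and for $0<\eta_1\le\dots\le\eta_k\le1$, it follows that

$$
\mathbb P_{\rm RMT}(\lambda_1\le\eta_1,\dots,\lambda_k\le\eta_k)\asymp\prod_{i=1}^k\eta_i^{2w_i^{\rm RMT}+2N_{\rm f}},\qquad w_i^{\rm RMT}=\beta(i-1)+1 .
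\tag{4}
$$

For the Dirac operator we define $w_k=c_k-c_{k-1}$, where

$$
c_k=\begin{cases}k^2,&0\le k<N,\\ N^2-\delta,&k=N,\\ Nk,&k>N.\end{cases}
\tag{5}
$$

**Theorem 1.** *Consider fundamental quarks, an ensemble (2) and an integer $k\ge1$.*

*(a) There are a compact set $K_k\subset\mathcal A$ and a constant $c>0$ such that, for all $0<\eta_1\le\dots\le\eta_k\le1$,*

$$
\mathbb P(a\in K_k,\ \lambda_1\le\eta_1,\dots,\lambda_k\le\eta_k)\ge c\prod_{i=1}^k\eta_i^{2w_i+2N_{\rm f}} .
\tag{6}
$$

*In particular, this bound holds without the condition $a\in K_k$.*

*(b) For every compact $K\subset\mathcal A$ there are constants $C$ and $m$ such that, for all such $\eta_i$,*

$$
\mathbb P(a\in K,\ \lambda_1\le\eta_1,\dots,\lambda_k\le\eta_k)\le C\log^m(e/\eta_1)\prod_{i=1}^k\eta_i^{2w_i+2N_{\rm f}} .
\tag{7}
$$

| Gauge theory | RMT | $w_i^{\rm RMT}$ | $w_i$ | $k_*$ |
|---|---|---|---|---|
| $N=2$ | CI | $1,2,3,4,5,\dots$ | $1,2,3,2,2,\dots$ | $3$ |
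| $N\ge3,\ \delta=0$ | chGUE | $1,3,5,\dots$ | $1,3,\dots,2N-1,N,N,\dots$ | $N$ |
| $N\ge3,\ \delta=1$ | chGUE | $1,3,5,\dots$ | $1,3,\dots,2N-3,2N-2,N+1,N,N,\dots$ | $N-1$ |

*Table I. Repulsion exponents for fundamental quarks. The two sequences agree up to position $k_*$ and differ at position $k_*+1$.*

Setting all $\eta_i=\epsilon$, we find that $\mathbb P(\lambda_k\le\epsilon)/\mathbb P_{\rm RMT}(\lambda_k\le\epsilon)$ diverges as $\epsilon\to0$ for every $k>k_*$.

Unfolding the spectrum does not remove this discrepancy. In the quenched theory restricted to a compact set containing $K_k$, the ratio $\log\mathbb P(\lambda_k\le\epsilon)/\log\mathbb P(\lambda_1\le\epsilon)$ tends to $c_k$. This limit is invariant under increasing reparametrizations of the eigenvalues.

### C. Reduction to finite matrices

The operator $W_a$ defines a holomorphic bundle $E_a$ of rank $N$ with determinant $\kappa^N$. Its kernel is $H^0(E_a)$ and its cokernel is $H^1(E_a)$. We use the following standard facts.

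- Every holomorphic bundle of rank $N$ and determinant $\kappa^N$ is isomorphic to some $E_a$.
- We have $E_a\cong E_b$ if and only if $W_b=gW_ag^{-1}$ for an invertible matrix function $g\in L^2_2$ with constant determinant. Every $a\in\mathcal A$ is equivalent in this sense to a smooth field (Ref. [9], Section 14).
- Every holomorphic bundle $V$ on the torus satisfies Serre duality, $H^1(V)^*=H^0(V^*)$, and the Riemann–Roch formula, $\dim H^0(V)-\dim H^1(V)=\deg V$.
- A line bundle of degree $d\ge2$ has $d$ independent sections, and they have no common zero.

We write ${\rm Hom}(V,V')=H^0(V^*\otimes V')$. By the min-max principle, a complex gauge transformation $g$ changes each $\lambda_i$ by at most the factor $\|g\|_\infty\|g^{-1}\|_\infty$.

The tangent space to the complex gauge orbit of $a$ is the image of the Fredholm operator $\nabla_a=\bar\partial+[a,\cdot\,]$ acting on traceless fields in $L^2_2$. We call a finite-dimensional complex subspace $S\subset\mathcal A$ *transversal* at $a$ if $S+{\rm im}\nabla_a=\mathcal A$, and a *slice* if this sum is direct. The dimension $\tau(a)$ of a slice depends only on $E_a$. Since transversality is an open condition, a slice $S$ at $a$ satisfies

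$$
\tau(a+s)=\tau(a)-\dim(S\cap{\rm im}\nabla_{a+s})\qquad\text{for small }s\in S.
\tag{8}
$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $S$ be a slice at $a$. For $b$ near $a$ there are $\pi(b)\in S$ and $g(b)$, holomorphic in $b$, such that*

$$W_{a+\pi(b)}=g(b)W_b\,g(b)^{-1}.$$

*For $s\in S$ they satisfy $\pi(a+s)=s$ and $g(a+s)=1$.*

*Let $\mu'$ be either $\mu$ or the Lebesgue measure on $a+S'$, where $S'$ is transversal at $a$. There are arbitrarily small neighborhoods of $a$ on which the image of $\mu'$ under $\pi$ is comparable to the Lebesgue measure on a ball around $0$ in $S$. Each contains a compact subset with the same property.*

**Lemma 2.** *Let $h=\dim H^0(E_a)$. For $b$ near $a$ there is an $h\times h$ matrix $M(b):H^0(E_a)\to H^1(E_a)$, holomorphic in $b$, with $M(a)=0$ and the following properties.*

*(i) Its singular values $\sigma_1\le\dots\le\sigma_h$ satisfy $\hat\lambda_i(b)\asymp\sigma_i$. For $i>h$ we have $\hat\lambda_i(b)\asymp1$, and only a bounded number of these differ from $1$.*

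*(ii) Its derivative at $a$ in the direction $s$ has matrix elements $\int\psi\,s\,\phi$, where $\phi\in H^0(E_a)$ and $\psi\in H^0(E_a^*)$.*

*(iii) If $W_{b'}=gW_bg^{-1}$ with $b,b'$ near $a$, then $M(b')G_R=G_LM(b)$, where the matrices $G_L,G_R$ are holomorphic in $(b,b',g)$. For $b=b'=a$ they are the maps induced by $g$ on $H^1(E_a)$ and $H^0(E_a)$.*

*(iv) Given a holomorphic splitting of $E_a$, we can choose $M$ so that $G_L,G_R$ equal these induced maps for all $b$ whenever $g$ is a constant scalar on each summand.*

On a slice we abbreviate $M(a+s)$ by $M(s)$.

## III. Fermions in the Fundamental Representation

Define

$$
F(b)=\prod_i\hat\lambda_i(b)^{-2w_i},\qquad f(M)=\prod_{i=1}^h\sigma_i(M)^{-2w_i}.
$$

By Lemma 2, $F(b)\asymp f(M(b))$ near $a$. We derive Theorem 1 from two local properties of a slice $S$ at $a$.

**(L$_k$)** For every ball $B\subset S$ around $0$ there are constants $c,C>0$ with the following property. Let $0<\eta_1\le\dots\le\eta_k\le1$, and put $\eta_i=1$ for $i>k$. Then the points $s\in B$ with $C^{-1}\eta_i\le\hat\lambda_i(a+s)\le C\eta_i$ for all $i$ fill a volume of at least $c\prod_{i\le k}\eta_i^{2w_i}$.

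**(U)** There are a ball $B\subset S$ around $0$ and constants $C,m$ such that $\int_BF(a+s)^\theta ds\le C(1-\theta)^{-m}$ for all $0\le\theta<1$.

By Lemma 1 these properties carry over from $S$ to any transversal subspace at $a$, and also to the measure $\mu$. Complex gauge transformations map slices to slices. Hence both properties depend only on the isomorphism class of $E_a$. Note also that (L$_k$) implies (L$_{k'}$) for $k'<k$.

### A. The Semistable Case with $h<N$

A bundle $E$ of degree zero is semistable if it has no subbundle of positive degree. A nonzero section then has no zeros, since otherwise it would generate a line subbundle of positive degree. The same holds for $E^*$. Bases $\phi_1,\dots,\phi_h$ of $H^0(E)$ and $\psi_1,\dots,\psi_h$ of $H^0(E^*)$ are therefore independent at every point. In particular $h\le N$, with equality only for $E\cong\mathcal O^N$.

Let $h<N$, and suppose that $\sum u_{li}\int\psi_is\phi_l=0$ for all traceless $s$. Then $\sum u_{li}\phi_l\psi_i$ is a multiple of the identity at each point. Its rank is less than $N$, so it vanishes and $u=0$. The derivative of $M$ is thus surjective. It vanishes on ${\rm im}\nabla_a$, so $M:S\to\mathbb C^{h\times h}$ is a submersion at $0$.

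We may therefore replace the volume on $S$ by the Lebesgue measure on small matrices. Its singular value density obeys

$$
\prod_{i<l}(\sigma_l^2-\sigma_i^2)^2\prod_i\sigma_i\le\prod_i\sigma_i^{4i-3}=\prod_i\sigma_i^{2w_i-1}.
\tag{9}
$$

This gives (U) with $m=h$.

The two sides of (9) are comparable on the region $\frac12R\,4^{i-h}\eta_i\le\sigma_i\le R\,4^{i-h}\eta_i$, because there $\sigma_i\le\sigma_{i+1}/2$. Choosing $R$ small gives (L$_h$).

### B. Split Bundles

Suppose that

$$
E_a=V_+\oplus V_-,\qquad \deg V_\pm=\pm d,\quad d>0,\qquad {\rm Hom}(V_+,V_-)=0,\qquad H^0(V_-)=0 .
\tag{10}
$$

Serre duality gives $H^1(V_-^*\otimes V_+)=0$, and the Riemann–Roch formula gives $\dim H^1(V_+^*\otimes V_-)=Nd$. We can therefore choose a slice

$$
S=S_0\oplus\Xi,\qquad\dim\Xi=Nd,
$$

where the fields in $S_0$ are block diagonal and those in $\Xi$ map $V_+$ to $V_-$.

The kernel of $W_a$ is $H^0(V_+)$. The cokernel is $H^1(V_+)\oplus H^1(V_-)$, whose summands have dimensions $j=h-d$ and $d$. The gauge transformation ${\rm diag}(1,t)$ sends $s+\xi$ to $s+t\xi$. By Lemma 2(iv),

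$$
M(s+t\xi)=D_tM(s+\xi),\qquad D_t={\rm diag}(\mathbb 1_j,\,t\mathbb 1_d),\qquad0<t\le1 .
\tag{11}
$$

The points $\xi\in\Xi$ represent all extensions $0\to V_-\to E'\to V_+\to0$. Rescaling $\xi$ does not change $E'$, so each such bundle occurs arbitrarily close to $a$.

Finally, let $\Pi$ be the traceless part of the projector onto $V_+$. Then $\nabla_{a+s+\xi}\Pi=\xi$, and (8) gives

$$
\tau(a+s+\xi)<\tau(a)\qquad\text{for }\xi\ne0 .
\tag{12}
$$

### C. The Lower Bound

We add one small eigenvalue at a time.

**Lemma 3.** *Let $\dim H^0(E_a)=k$. Suppose that there is a slice $S_0\oplus\Xi$ with $\dim\Xi=c_k$ on which $M(s+t\xi)=tM(s+\xi)$ for $0<t\le1$. If $E_{a+\xi_0}$ satisfies* (L$_{k-1}$) *for arbitrarily small $\xi_0\in\Xi$, then $E_a$ satisfies* (L$_k$).

*Proof.* We may take $B$ to be a product of small balls in $S_0$ and $\Xi$, with $\xi_0$ in its interior. The slice is transversal at $a+\xi_0$, and we apply (L$_{k-1}$) there to the numbers $\eta_i/\eta_k$. This gives a subset of $B$ of volume at least $c\prod_{i<k}(\eta_i/\eta_k)^{2w_i}$ on which $\sigma_i\asymp\eta_i/\eta_k$ for all $i\le k$.

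The map $s+\xi\mapsto s+\eta_k\xi$ sends this set to a subset of $B$ on which $\sigma_i\asymp\eta_i$, and it multiplies the volume by $\eta_k^{2c_k}$. The claim follows from $c_k-c_{k-1}=w_k$. ∎

We now construct bundles $E_k$ with $k$ zero modes which satisfy (L$_k$).

If $\delta=0$, we start from $E_{N-1}=\mathcal O^{N-1}\oplus\kappa^N$. It satisfies (L$_{N-1}$) by subsection A.

If $\delta=1$, we start from $E_N=\mathcal O^N$. In a holomorphic frame the constant traceless matrices form a slice of dimension $N^2-1=c_N$, and $M(s)=s$ on this slice. A nilpotent matrix of rank one defines an iterated extension of trivial line bundles, which is semistable with $h=N-1$. Subsection A and Lemma 3, with $S_0=0$, show that $E_N$ satisfies (L$_N$).

For all larger $k$ we have $c_k=Nk$. Given $E_{k-1}$, we claim that there are a line bundle $L$ of degree $k$ and a nowhere vanishing section $v$ of $E_{k-1}\otimes L$ for which

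$$
{\rm Hom}(E_{k-1},\mathcal O)\to H^0(L),\qquad\psi\mapsto\psi(v),
\tag{13}
$$

is injective.

Granting this, $v$ embeds $V_-=L^{-1}$ as a subbundle of $E_{k-1}$. Let $V_+$ be the quotient and put $E_k=V_+\oplus V_-$. Injectivity of (13) means that ${\rm Hom}(V_+,\mathcal O)=0$, so $j=0$. Since $L^{-1}$ is a subsheaf of $\mathcal O$, we also have ${\rm Hom}(V_+,V_-)=0$. Thus (10) holds with $d=k$ and $D_t=t\mathbb 1_k$. The bundle $E_{k-1}$ is one of the extensions represented by $\Xi$, and Lemma 3 shows that $E_k$ satisfies (L$_k$).

It remains to choose $v$. There are three cases.

1. *$E_{k-1}=\mathcal O^{N-1}\oplus\kappa^N$ and $k=N$.* Take $N-1$ independent sections of $L$, together with a section of $\kappa^N\otimes L$ that is nonzero at their finitely many common zeros.
2. *$E_{k-1}=\mathcal O^N$ and $k=N+1$.* Take $N$ independent sections of $L$, the first two of which have no common zero.
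3. *$E_{k-1}=V'\oplus L'^{-1}$ comes from the previous step.* Choose a point $x$ where some section of $V'$ is nonzero, and let $L=L'(x)$. The first component of $v$ is this section times a section of $L$ that is nonzero at $x$. The second component is the section of $\mathcal O(x)$, which vanishes only at $x$. Since ${\rm Hom}(V',\mathcal O)=0$, the map (13) is the inclusion $H^0(L')\subset H^0(L'(x))$.

Hence, for every $k$, some gauge field satisfies (L$_k$). Lemma 1 transfers the estimate to $\mu$ restricted to a compact set $K_k$. There $\rho$ is bounded below, and on the event in (L$_k$) the fermionic factor in (2) is comparable to $\prod\eta_i^{2N_{\rm f}}$. Dividing all $\eta_i$ with $i\le k$ by a suitable constant gives (6). This proves Theorem 1(a).

### D. The Upper Bound

We need the following average, which is evaluated in Appendix B.

**Lemma 4.** *Let $h=j+d$, $0<t\le1$ and $0\le\theta<1$. For every $h\times h$ matrix $M$, the normalized Haar measure satisfies*

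$$
\int_{{\rm U}(h)}f(D_tUM)^\theta\,dU\le(1-\theta)^{-h(h-1)/2}\;t^{-2Nd\theta}f(M)^\theta .
\tag{14}
$$

We prove (U) for every $a$ by induction on $\tau(a)$. Semistable bundles with $h<N$ were treated in subsection A without any induction hypothesis. Two cases remain.

#### 1. The Trivial Bundle

We use the slice of constant traceless matrices. A nonzero $s$ in this slice fails to commute with some constant traceless $y$. Then $\nabla_{a+s}y=[s,y]$ is a nonzero element of the slice, and (8) gives $\tau(a+s)<\tau(a)$.

By induction and compactness, the bound in (U) holds on a shell $R/2\le|s|\le R$. Under $s\to2^{-l}s$ the volume is multiplied by $2^{-2lc_N}$ and $f^\theta$ by $2^{2lc_N\theta}$. The sum over $l\ge0$ costs a factor of order $(1-\theta)^{-1}$, which proves (U).

#### 2. Unstable Bundles

Among the subbundles of $E_a$ of maximal degree $d>0$, let $V_+$ be one of maximal rank, and let $V_-=E_a/V_+$. By maximality, every quotient of $V_+$ has nonnegative degree and every nonzero subsheaf of $V_-$ has negative degree. Hence ${\rm Hom}(V_+,V_-)=0$ and $H^0(V_-)=0$. Serre duality gives $H^1(V_-^*\otimes V_+)=0$, so the extension splits and (10) holds.

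The average in Lemma 4 will be supplied by the automorphisms $1+\gamma$ of $E_a$, with $\gamma\in{\rm Hom}(V_-,V_+)$. Let $u(\gamma):H^1(V_-)\to H^1(V_+)$ be the induced map. We first show that every $j\times d$ matrix is of the form $u(\gamma)$.

A basis of $H^1(V_+)^*={\rm Hom}(V_+,\mathcal O)$ defines a map $\Psi:V_+\to\mathcal O^j$. Every nonzero map $V_+\to\mathcal O$ is onto, because its image has nonnegative degree. Hence $\Psi$ is surjective in every fiber. Its kernel $V_1$ again has the maximal degree $d$, so that ${\rm Hom}(V_1,V_-)=0$ and $H^1(V_-^*\otimes V_1)=0$. Every map $V_-\to\mathcal O^j$ is therefore of the form $\Psi\gamma$. By Serre duality this is the surjectivity of $u$.

Restrict $\gamma$ to a small closed ball $\Gamma$ in a subspace on which $u$ is an isomorphism. (For $j=0$ this ball is a point.) For small $p\in S$, apply the gauge transformation $1+\gamma$ to $a+p$ and project back with $\pi$. Call the result $\Phi_\gamma(p)$. Then $\Phi_0$ is the identity and $\Phi_\gamma(0)=0$. So $\Phi_\gamma$ is invertible near $0$ with Jacobian $\asymp1$, uniformly on $\Gamma$.

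By Lemma 2(iii),

$$
M(\Phi_\gamma(p))=G_L(\gamma,p)\,M(p)\,G_R(\gamma,p)^{-1},\qquad G_L(\gamma,0)=\begin{pmatrix}\mathbb 1_j&u(\gamma)\\0&\mathbb 1_d\end{pmatrix},
$$

where $G_L$ and $G_R$ are close to the identity. Write $G_L=TU(\gamma,p)$ with $T$ lower triangular and $U$ unitary. The matrices $D_tT^{\pm1}D_t^{-1}$ are bounded uniformly for $t\le1$. Therefore

$$
f\big(D_tM(\Phi_\gamma(p))\big)\asymp f\big(D_tU(\gamma,p)M(p)\big).
\tag{15}
$$

The right-hand side depends on $U$ only through the span of its first $j$ rows, which is also the span of the first $j$ rows of $G_L$. For $p=0$ this is the row space of $(\mathbb 1_j,u(\gamma))$, a standard chart of the Grassmannian. For small $\Gamma$ and all small $p$, the map from $\Gamma$ to the Grassmannian is thus injective with Jacobian bounded below. The average of (15) to the power $\theta$ over $\Gamma$ is consequently at most a constant times the Haar average in (14).

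For small $R$ define the compact sets

$$
\Sigma=\{s+\xi:\ |s|\le R,\ R/2\le|\xi|\le R\},\qquad\Sigma'=\bigcup_{\gamma\in\Gamma}\Phi_\gamma^{-1}(\Sigma).
$$

In the integral over $\Sigma$ below, we substitute $p'=\Phi_\gamma(p)$, enlarge the domain to $\Sigma'$, average over $\gamma$, and use (15) and (14). This gives

$$
J(t):=\int_\Sigma f(D_tM(p'))^\theta dp'\le C(1-\theta)^{-h(h-1)/2}\,t^{-2Nd\theta}\int_{\Sigma'}f(M(p))^\theta dp .
\tag{16}
$$

Every point of $\Sigma'$ is gauge equivalent to a point of $\Sigma$, so by (12) it has a smaller value of $\tau$. Moreover $S$ is transversal there. By induction and compactness, the last integral in (16) is at most $C(1-\theta)^{-m}$.

Finally, (11) yields

$$
\int_{|s|,|\xi|\le R}f(M(s+\xi))^\theta\,ds\,d\xi=\sum_{l\ge0}2^{-2Ndl}J(2^{-l})\le\frac{C'}{(1-\theta)^{m'}}\sum_{l\ge0}2^{-2Ndl(1-\theta)} .
$$

The last sum is of order $(1-\theta)^{-1}$. This proves (U) and completes the induction.

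#### 3. Proof of Theorem 1(b)

By (U), Lemma 1 and a finite covering of $K$, we have $\int_KF^\theta d\mu\le C(1-\theta)^{-m}$. On the event in (7), $\rho$ is bounded, the fermionic factor is at most $\prod\eta_i^{2N_{\rm f}}$, and $F\ge\prod\eta_i^{-2w_i}$. Markov's inequality bounds its probability by

$$
C(1-\theta)^{-m}\prod_{i=1}^k\eta_i^{2\theta w_i+2N_{\rm f}} .
$$

We choose $1-\theta=1/\log(e/\eta_1)$. Then $\eta_i^{-(1-\theta)}\le e$ for every $i$, and (7) follows. ∎

## IV. Fermions in the Adjoint Representation

For adjoint quarks the gauge field may carry an 't Hooft flux $q$ modulo $N$. It is then described by a holomorphic structure with fixed determinant on a bundle $E$ of rank $N$ and degree $q$. The off-diagonal block of the Dirac operator is $\nabla_a$ acting on ${\rm End}_0E\otimes\kappa$, where the subscript means traceless. The proofs of Lemmas 1 and 2 apply without change.

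### A. Zero Modes

**Theorem 2.** *Let $r=\gcd(N,q)$, with $r=N$ for $q=0$, and put*

$$
\nu=\begin{cases}r-1,&\kappa=\mathcal O,\\ r,&\kappa\ne\mathcal O\text{ and }N/r\text{ even},\\ 0,&\kappa\ne\mathcal O\text{ and }N/r\text{ odd}.\end{cases}
$$

*Every continuum gauge field on the torus with flux $q$ has at least $\nu$ adjoint zero modes of each chirality. Equality holds on an open dense set.*

*Proof.* Let $n=N/r$. By Atiyah's classification [11] there is a stable bundle $V$ of rank $n$ and degree $q/r$, and ${\rm End}\,V$ is the sum of the $n^2$ line bundles $\omega$ with $\omega^n=\mathcal O$. Take

$$
E=V\otimes(\ell_1\oplus\dots\oplus\ell_r),\qquad {\rm End}\,E=\bigoplus_{\omega,i,l}\omega\,\ell_i\ell_l^{-1},
\tag{17}
$$

where the $\ell_i$ have degree zero, their product is trivial, and $(\ell_i\ell_l^{-1})^{2n}\ne\mathcal O$ for $i\ne l$.

A line bundle of degree zero has nonzero cohomology only if it is trivial. A summand of ${\rm End}\,E\otimes\kappa$ is trivial exactly when $i=l$ and $\omega=\kappa$. There are $r$ such summands if $\kappa^n=\mathcal O$, and none otherwise. After removing the trace part we obtain $\nu$ zero modes.

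The same count with $\kappa=\mathcal O$ shows that there is a slice of dimension $r-1$ which only shifts the $\ell_i$. By Lemma 1, an open set of gauge fields has exactly $\nu$ zero modes.

Join any other field to this open set by a complex line. By Lemma 2, the dimension of the kernel along the line is locally the corank of a holomorphic matrix. It is therefore constant outside a discrete set, where it is larger. The constant value is $\nu$, and both claims follow. ∎

With periodic boundary conditions and no flux, every SU($N$) field thus has at least $N-1$ pairs of zero modes. For $N\ge3$ the prediction of at most one pair in Ref. [3] does not hold on the continuum torus.

The parity of $\nu$ is the mod 2 index of Cherman, Jacobson, Tanizaki and Ünsal [12]. Zero modes in flat backgrounds were counted in Ref. [12] and by Smilga [13], who concluded that generic deformations leave at most one pair. Theorem 2 shows that this conclusion does not extend to all sectors of the torus. For $N=4$, $q=2$ and an antiperiodic direction, two pairs survive every deformation. We claim little novelty for this theorem, which is a short consequence of Ref. [11]. For surfaces of higher genus see Ref. [14].

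### B. Level Repulsion

The nonzero adjoint eigenvalues are Kramers degenerate, so for $\nu=0$ the $k$-th level is $\lambda_{2k}$. By (4), the quenched DIII ensemble predicts that it lies below $\epsilon$ with probability of order $\epsilon^{2k(2k-1)}$. For the second level this is $\epsilon^{12}$.

**Theorem 3.** *Consider adjoint quarks with $q=0$ and $\kappa\ne\mathcal O$, and an ensemble (2) with $N_{\rm f}=0$. For every positive multiple $k$ of $N$ there is $c>0$ such that*

$$
\mathbb P(\lambda_{2k}\le\epsilon)\ge c\,\epsilon^{2k},\qquad0<\epsilon\le1 .
\tag{18}
$$

*Moreover, $\mathbb P(\lambda_4\le\epsilon)\ge c\,\epsilon^4$ for $N\ne3$, and $\mathbb P(\lambda_4\le\epsilon)\ge c\,\epsilon^6$ for $N=3$.*

*Proof.* The number $d=2k/N$ is even. Take $V_\pm$ of the form (17) with degrees $\pm d$. Choose their ranks to be $(1,N-1)$ for even $N$ and $(2,N-2)$ for odd $N$. After twisting by a flat line bundle, $E=V_+\oplus V_-$ has trivial determinant.

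For both summands the number $n$ in (17) is odd, so ${\rm End}\,V_\pm\otimes\kappa$ has no cohomology. The summands are semistable and $V_+$ has the larger slope. Hence neither $V_+^*\otimes V_-$ nor $V_+^*\otimes V_-\otimes\kappa$ has sections.

The slice is therefore $S_0\oplus\Xi$ with $\dim\Xi=Nd=2k$. The kernel of the adjoint operator is $H^0(V_-^*\otimes V_+\otimes\kappa)$ and its cokernel is $H^1(V_+^*\otimes V_-\otimes\kappa)$. Both have dimension $2k$.

Conjugation by ${\rm diag}(1,t)$ acts as $t^{-1}$ on the kernel and as $t$ on the cokernel. Thus $M(s+t\xi)=t^2M(s+\xi)$, and $\lambda_{2k}\le C|\xi|^2$. The region $C|\xi|^2\le\epsilon$ has volume of order $\epsilon^{2k}$, and Lemma 1 gives (18).

For $N=2,3$ the statement about $\lambda_4$ follows from (18) with $k=N$. For $N\ge4$, take a sum of distinct flat line bundles $\ell_i$ with trivial product, such that $\ell_2=\ell_1\kappa$ and $\ell_4=\ell_3\kappa$. The constant traceless matrices ${\rm diag}(x_1,\dots,x_N)$ form a slice. On this slice $|x_1-x_2|$ and $|x_3-x_4|$ are singular values, each with multiplicity two. Both are below $\epsilon$ on a set of volume of order $\epsilon^4$, and Lemma 1 applies again. ∎

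The power in (18) is that of $k$ independent levels with linear repulsion from the origin.

## V. Conclusions

We have determined how far the random matrix classification of the two-dimensional continuum Dirac operator describes the repulsion of eigenvalues at the origin. For fundamental quarks it gives the correct exponents for the first $k_*$ eigenvalues listed in Table I. For $i\ge N+2$, each further eigenvalue contributes the fixed exponent $w_i=N$. The value $k_*\approx N$ does not depend on the volume or on the action. This is consistent with the Thouless estimate of Ref. [3] if $F_\pi^2\propto N$. The anti-unitary symmetry for $N=2$ was never used in the proof, yet the first three exponents of class CI follow from (5).

The saturation also affects bosonic quarks, which enter the generating function of the Dirac spectrum. For $N_{\rm b}$ bosonic flavors of mass $0<m_{\rm b}\le1$, Eq. (6) gives, for every $k>N$,

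$$
\Big\langle\prod_i\min(1,\lambda_i+m_{\rm b})^{-2N_{\rm b}}\Big\rangle\ge c\;m_{\rm b}^{\,2k(N+N_{\rm f}-N_{\rm b})},
$$

where $c>0$ depends on $k$. If $N_{\rm b}>N+N_{\rm f}$, this average exceeds every power of $1/m_{\rm b}$ in the chiral limit. In the ensembles (3) the divergence is bounded by a power that does not depend on the matrix size, because $w_i^{\rm RMT}\to\infty$.

Our results concern $\epsilon\to0$ at fixed volume. We do not control the volume dependence of the constants, so we make no claim about limiting distributions when the volume is sent to infinity first. The upper bound is proved only on compact sets of gauge fields. Unregularized measures and operators at fixed lattice spacing are not covered, and there is no conflict with the strong-coupling simulations of Ref. [3].

## Appendix A: Reduction to Finite Matrices

### 1. Proof of Lemma 1

Let $\chi$ range over a closed complement of $\ker\nabla_a$. The map $(\chi,s)\mapsto e^{\chi}W_{a+s}e^{-\chi}-\bar\partial$ is holomorphic, and its derivative at the origin is the isomorphism $(\chi,s)\mapsto s-\nabla_a\chi$. The inverse function theorem gives $\pi=s$ and $g=e^{-\chi}$. The derivative of $\pi$ at $a$ is the projection onto $S$ along ${\rm im}\nabla_a$.

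In an eigenbasis of its covariance, $\mu$ is a product of nondegenerate one-dimensional Gaussians. Choose $2\dim S$ basis vectors whose projections form a real basis of $S$. Let $Y$ be their span and $Z$ its orthogonal complement. In the case of a transversal subspace $S'$, choose a decomposition $S'=Y\oplus Z$ with the same property.

In both cases $\mu'$ is a product measure. Its $Y$-factor has a positive continuous density, and its $Z$-factor has full support. The map $(y,z)\mapsto(\pi(a+y+z),z)$ is a local diffeomorphism. By Fubini's theorem, the preimage of a product of small balls in $S$ and $Z$ has the required property. To obtain a compact set, take a smaller closed ball in $S$ and a compact subset of positive measure in $Z$. ∎

### 2. Proof of Lemma 2

Decompose $L^2_1$ into $\ker W_a$ and a closed complement. Decompose $L^2$ into a complement of ${\rm im}\,W_a$ and this image. Let $W_{il}$ be the corresponding blocks of $W_b$. For $b=a$ only $W_{22}$ is nonzero, and it is invertible. For $b$ near $a$ we define the Schur complement $M=W_{11}-W_{12}W_{22}^{-1}W_{21}$, so that

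$$
W_b=\mathcal L_b\begin{pmatrix}M&0\\0&W_{22}\end{pmatrix}\mathcal R_b,\qquad
\mathcal L_b=\begin{pmatrix}1&W_{12}W_{22}^{-1}\\0&1\end{pmatrix},\qquad
\mathcal R_b=\begin{pmatrix}1&0\\W_{22}^{-1}W_{21}&1\end{pmatrix}.
\tag{A1}
$$

The elliptic estimate $\|\phi\|_{L^2_1}^2\asymp\|\phi\|^2+\|W_b\phi\|^2$ holds uniformly near $a$. The min-max values of $W_b:L^2_1\to L^2$ are therefore comparable to $\lambda_i/\sqrt{1+\lambda_i^2}\asymp\hat\lambda_i$. The factors $\mathcal L_b$ and $\mathcal R_b$ change these values by bounded factors. The elliptic estimate and Rellich's theorem also bound the number of $\lambda_i<1$. This proves (i).

The derivative of $M$ at $a$ equals that of $W_{11}$, which gives (ii).

For (iii), insert (A1) into $W_{b'}g=gW_b$ and take the upper left block. This gives

$$
G_L=(\mathcal L_{b'}^{-1}g\,\mathcal L_b)_{11},\qquad G_R=(\mathcal R_{b'}\,g\,\mathcal R_b^{-1})_{11},
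$$

and $\mathcal L_a=\mathcal R_a=1$.

For (iv), choose the complements compatibly with the splitting. Then $g$ is block diagonal in both decompositions, and the claim follows from the definition of $M$. ∎

## Appendix B: An Average over the Unitary Group

We prove Lemma 4. We may assume that $M$ is invertible, since otherwise $f(M)=\infty$. By the invariance of the Haar measure we may take $M={\rm diag}(\sigma_h,\dots,\sigma_1)$. The case $t=1$ is trivial, so let $t<1$.

The $i$-th singular value of $D_tUM$ lies between $t\sigma_i$ and $\sigma_i$. We write it as $t^{x_i}\sigma_i$. Comparing determinants, we find

$$
0\le x_i\le1,\qquad\sum_{i=1}^hx_i=d .
\tag{B1}
$$

Let $\Delta_l(U)$ be the upper left $l\times l$ minor of $U$. The corresponding minor of $D_tUM$ is bounded in modulus by the product of the $l$ largest singular values. Hence

$$
t^{\max(l-j,0)}\,|\Delta_l(U)|\le t^{x_{h-l+1}+\dots+x_h}.
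$$

We multiply these inequalities for $l=1,\dots,h$ and use $|\Delta_h|=1$. With $\Delta=\Delta_1\cdots\Delta_{h-1}$ this gives

$$
|\Delta(U)|\le t^{\sum_iix_i-d(d+1)/2}.
\tag{B2}
$$

We now use the values (5). For $\delta=0$, the numbers $w_i-i$ are $0,1,\dots,N-1,-1,-2,\dots$. They are distinct integers not exceeding $N-1$, so (B1) implies

$$
\sum_{i=1}^h(w_i-i)x_i\le\sum_{l=1}^d(N-l)=Nd-\frac{d(d+1)}2 .
\tag{B3}
$$

For $\delta=1$, the two entries $(N-1,-1)$ are replaced by $(N-2,0)$. This pair is a convex combination of $(N-1,-1)$ and $(-1,N-1)$, so (B3) still holds.

Combining (B2) and (B3), we obtain the pointwise bound

$$
\frac{f(D_tUM)}{f(M)}=t^{-2\sum_iw_ix_i}\le t^{-2Nd}\,|\Delta(U)|^{-2}.
\tag{B4}
$$

The average of $|\Delta|^{-2\theta}$ is a special case of the Gindikin–Karpelevich integral [15], and it can be evaluated as follows. For a positive integer $n$, the function $\Delta^n$ is the diagonal matrix element of the highest weight vector in the irreducible representation of U($h$) with highest weight $n(h-1,h-2,\dots,0)$. By Weyl's formula this representation has dimension $(n+1)^{h(h-1)/2}$. Schur orthogonality then gives

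$$
\int_{{\rm U}(h)}|\Delta|^{2n}\,dU=(n+1)^{-h(h-1)/2}.
$$

These are the moments of a product of $h(h-1)/2$ independent variables that are uniform on $[0,1]$. Since $0\le|\Delta|^2\le1$, the moments determine the distribution. Therefore

$$
\int_{{\rm U}(h)}|\Delta|^{-2\theta}\,dU=(1-\theta)^{-h(h-1)/2}.
$$

Together with (B4), this proves (14). ∎
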